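\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{url}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf Short proofs for scheduling of unit-length jobs with connected cubic
incompatibility graphs on three uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furma\'nczyk and Kubale studied shortest schedules for $n$ unit-length jobs on three
uniform machines, where the conflicts between jobs form a connected cubic graph. We give
short proofs of their results, with simpler and faster algorithms. For a 2-chromatic graph
and arbitrary speeds, an optimal schedule is found in $O(n)$ time. For 3-chromatic graphs
and any fixed speeds $s_1>s_2=s_3$, the problem is NP-hard, but a schedule shorter than
$4/3$ times the optimum is found in $O(n^2)$ time. If also $2s_1/3\le s_2$, this schedule
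is optimal for almost all such graphs. The proofs use neither the Chen--Lih--Wu theorem nor
the bipartization procedure on which the original ones rest.
\end{abstract}

\section{Introduction}

A school is going on a trip in three buses of different sizes, and every pupil has
quarreled with exactly three others. The teacher wants no quarrel on any bus. Which numbers
of passengers can she achieve? This question is the core of the following scheduling
problem.

There are $n$ jobs of unit length and three machines $M_1,M_2,M_3$ with speeds
$s_1\ge s_2\ge s_3>0$. The jobs are the vertices of a connected cubic
\emph{incompatibility graph} $G$, and adjacent jobs must go to different machines. A
schedule is thus a partition of $V(G)$ into independent sets $I_1,I_2,I_3$. Its length is
$\max_i |I_i|/s_i$, and the least possible length is denoted by $C^*_{\max}$. The problem
is written $Q3|p_i=1,G=cubic|C_{\max}$. There is no schedule for $K_4$. By Brooks' theorem
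\cite{brooks}, any other $G$ is 2-chromatic (\emph{bicubic}) or 3-chromatic
(\emph{tricubic}).

Furma\'nczyk and Kubale \cite{source} solve the bicubic case in $O(n^2)$ time. For
tricubic graphs and $s_1>s_2=s_3$ they prove NP-hardness and give an $O(n^3)$-time
algorithm with ratio below $4/3$, which is almost surely optimal if $3s_1/4\le s_2$. Most
of the work is done by three imported tools. The first is a modification of the procedure
by which Chen, Lih and Wu \cite{clw} equalize the color classes of a cubic graph; the
account of that procedure in \cite[Appendix]{tight} has nine cases. The second is the
bipartization procedure of Furma\'nczyk, Kubale and Radziszowski \cite{fkr}. The third is
the NP-completeness of coloring with classes of sizes $0.4n,0.3n,0.3n$ \cite{fk}. Choi and
Sieniawski \cite{cs} have recently extended the Chen--Lih--Wu theorem to all degrees. Their
theorem concerns classes of equal size, whereas unequal speeds call for unequal classes.

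We prove all the results of \cite{source} just listed, with different algorithms and
without these three tools. For bicubic graphs no recoloring is needed: breadth-first search
produces classes of the required sizes directly. For tricubic graphs we keep the loads of
the two slow machines \emph{equal} and increase them together. This symmetric step works in
every graph of maximum degree at most 3, with no exception for $K_{3,3}$, so triangles can
be removed and three short cases remain. We quote only Brooks' theorem in its algorithmic
form, the NP-hardness of the independent set problem and, for the almost sure statement,
known facts on random cubic graphs. Borrowed ideas are credited where they appear.

Section \ref{sec2} treats bicubic graphs and Section \ref{sec3} tricubic graphs. Section
\ref{sec4} records two by-products. In all time bounds an arithmetic operation on speeds
counts as one step.

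\section{Scheduling of 2-chromatic graphs}\label{sec2}

A \emph{coloring} is a partition $(A,B,C)$ of the vertices into three independent sets,
possibly empty. Its \emph{type} is $(|A|,|B|,|C|)$. We write $N(S)$ for the set of
neighbors of a set $S$, and $\alpha(G)$ for the independence number. An independent set $I$
of a cubic graph meets $3|I|$ of its $3n/2$ edges. Hence
\begin{equation}\label{alpha}
\alpha(G)\le n/2, \quad\text{and}\quad \alpha(G)\le n/2-1 \text{ if $G$ is not bipartite}.
\end{equation}
In a bicubic graph other than $K_{3,3}$ this is the only restriction on types. We let just
one class meet both sides of the graph, an idea familiar from equitable coloring of
bipartite graphs (see Lih and Wu \cite{lw}, and Miyata \cite{miyata} for a linear-time
algorithm).

\begin{lemma}\label{bip}
Let $G\ne K_{3,3}$ be bicubic, and let $n/2\ge a\ge b\ge c\ge0$ be integers with sum $n$.
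A coloring of type $(a,b,c)$ can be found in $O(n)$ time.
\end{lemma}

\begin{proof}
The sides $X,Y$ of $G$ have $n/2$ vertices each. Put $p=n/2-a$. It suffices to find
$S\subseteq X$ with $|S|=p$ and $|N(S)|\le b$. Indeed, for any $b$-element set $B$ with
$N(S)\subseteq B\subseteq Y$, the required coloring is
\[
(X\setminus S,\ B,\ S\cup(Y\setminus B)).
\]
We may assume $p\ge1$. We grow $S$ from a nonempty seed $S_0\subseteq X$, adding vertices of
$X$ in order of distance from $S_0$. Each added vertex shares a neighbor with an earlier
one, so it increases $|N(S)|$ by at most 2.

A one-vertex seed gives $|N(S)|\le 2p+1$. Since $b\ge c=n-a-b\ge2p$, this is enough unless
$a=b=c=2p$. In that case $|X|=|Y|=3p$, and $p\ge2$ because $G\ne K_{3,3}$. Run
breadth-first search from any vertex to depth $p$. If no vertex had two neighbors in the
preceding level, then level $p$ would have $3\cdot2^{p-1}\ge3p$ vertices. This is
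impossible, as level $p-2$ lies on the same side. So the search finds a cycle of length
$2r\le2p$. Its $r$ vertices in $X$ have at most $2r$ neighbors, and with these vertices as
the seed we get $|N(S)|\le2p=b$.
\end{proof}

It remains to choose the loads. We do this greedily, in place of the rounding used in
\cite{source}.

\begin{algorithm}[ht]
\caption{Scheduling of bicubic graphs}
\textbf{Input:} A bicubic graph $G$ and speeds $s_1,s_2,s_3$.\\
\textbf{Output:} An optimal schedule.
\begin{enumerate}
\item If $G=K_{3,3}$, examine all schedules and return a shortest one.
\item Merge the three lists $(j/s_i)_{j=1}^{n/2}$, $i=1,2,3$, and select the $n$ smallest
entries. Let $n_i$ be the number selected from list $i$.
\item Find a coloring of type $(n_1,n_2,n_3)$ by Lemma \ref{bip}, and give its $i$th class
to $M_i$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
For every bicubic graph and all speeds, Algorithm 1 finds an optimal schedule in $O(n)$
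time.
\end{theorem}

\begin{proof}
By (\ref{alpha}), the completion times of the jobs in any schedule occupy $n$ different
positions in the three lists. So $C^*_{\max}$ is at least the $n$th smallest entry, which
is the length of the schedule in Step 3. Each step takes linear time.
\end{proof}

\section{Scheduling of 3-chromatic graphs}\label{sec3}

In this section $s_1>s_2=s_3$. We choose the unit of time so that the speeds are $s,1,1$
with $s>1$, and we put $t^*=\lfloor(n+1)/3\rfloor$. Both the hardness result and the
algorithm follow from one statement about colorings.

\begin{theorem}\label{col}
Let $I$ be an independent set of a tricubic graph. In $O(n^2)$ total time one can find
colorings of type $(n-2t,t,t)$ for $t=t^*$ and for all integers $t$ with
$(n-|I|)/2\le t\le t^*$.
\end{theorem}

We shall construct one coloring with two equal classes and then increase $t$ by one at a
time. The first lemma turns $I$ into a color class. Its existence part goes back to Catlin
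\cite{catlin} (see also \cite{bc}). The device of steering the exchanges by a fixed coloring
is taken from Choi and Sieniawski \cite[proof of Lemma 3.5]{cs}.

\begin{lemma}\label{fill}
Given an independent set $I$ of a tricubic graph, one can find in $O(n)$ time a coloring
with a class of size at least $|I|$.
\end{lemma}

\begin{proof}
Compute any 3-coloring $\varphi$, using the linear-time form of Brooks' theorem
\cite{skul}. Start a second, partial coloring by giving color 1 to $I$. While it has an
uncolored vertex $v$, do the following. If some color is absent from the neighbors of $v$,
give it to $v$. Otherwise exactly one neighbor $u$ has color $\varphi(v)$; uncolor $u$ and
give this color to $v$.

The partial coloring stays proper and no class shrinks. A step of the first kind increases
the number of colored vertices. A step of the second kind increases the number of vertices
whose color agrees with $\varphi$, because $\varphi(u)\ne\varphi(v)$. Neither number ever
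decreases, so there are at most $2n$ steps.
\end{proof}

Next we need a standard count of Kempe chains, which is also the starting point of
\cite{clw}. Let $A,D$ be disjoint independent sets such that each vertex of $D$ has at most
two neighbors in $A$. A component of $G[A\cup D]$ with $i$ vertices in $A$ and $j$ in $D$
has at least $i+j-1$ and at most $2j$ edges, so $i-j\le1$. Call it an
\emph{$(A,D)$-chain} if $i-j=1$. In a chain every vertex of $D$ has exactly two neighbors
in $A$. Summing $i-j$ over the components shows that
\begin{equation}\label{chains}
\text{there are at least $|A|-|D|$ chains.}
\end{equation}
\emph{Swapping} a chain, that is, exchanging its two colors, decreases $|A|$ by one and
increases $|D|$ by one.

For a coloring $(A,B,C)$ of a graph of maximum degree at most 3, let $F$ be the set of
isolated vertices of $G-A$. We call them \emph{free}, since they can be divided between $B$
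and $C$ at will. Each vertex of $C\setminus F$ has a neighbor in $B$, so (\ref{chains})
applies to $D=C\setminus F$. Unless stated otherwise, chains refer to this $D$. Swapping a
chain keeps the coloring proper provided that the free vertices adjacent to it are placed
in $B$.

\begin{lemma}\label{start}
Given an independent set $I$ of a tricubic graph, one can find in $O(n)$ time a coloring of
type $(n-2t,t,t)$ for some $t\le\min\{\lceil(n-|I|)/2\rceil,\,t^*\}$.
\end{lemma}

\begin{proof}
Enlarge the largest class given by Lemma \ref{fill} to a maximal independent set $A$, of
size $a\ge\max\{|I|,n/3\}$. Then $G-A$ is bipartite with maximum degree at most 2, so it
consists of paths and even cycles. List the paths of odd order, isolated vertices first.
Color $G-A$ with $B$ and $C$ so that $B$ gets the larger side of the paths in the first half
of the list (rounded up), and $C$ gets the larger side of the others. If $|B|=|C|$, we are
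done.

Otherwise the type is $(a,c+1,c)$, and $a\ge n/3$ gives $a\ge c+1$. Thus $t=c+1$ satisfies
both bounds, and we want type $(a-1,c+1,c+1)$. If $a=c+1$, rename the classes. So let
$a\ge c+2$, and put $g=|F\cap C|$ and $h=|F\cap B|$. By (\ref{chains}) there are at least
$g+2$ chains. If one of them is adjacent to at most $h$ free vertices, place these among the
$h$ free vertices of $B$, swap the chain, and stop.

Suppose now that every chain is adjacent to more than $h$ free vertices. Then $g\ge1$, so
$h\ge g+1\ge2$ by the order of our list. A chain $K$ with $j+1$ vertices in $A$ has $2j$
edges, so $j+3$ edges leave $K$ from these vertices. At least three of them end in $F$.
Hence some $x\in K\cap A$ has no neighbor in $B\setminus F$. If $x$ has at most two free
neighbors, divide $F$ so that $C$ gets $g+1$ free vertices including these, move $x$ to $B$,
and stop. Otherwise $K=\{x\}$, which forces $h=2$, $g=1$ and $N(x)=F$. This cannot happen
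for three different chains, since $G\ne K_{3,3}$.
\end{proof}

The next lemma is the symmetric step. Removing cliques, and exchanging a vertex for two of
its solo neighbors, are devices used for equitable coloring by Kierstead and Kostochka
\cite{kk1,kk2}.

\begin{lemma}\label{step}
In any graph of maximum degree at most $3$, a coloring of type $(a,c,c)$ with $a\ge c+2$ can
be turned into one of type $(a-2,c+1,c+1)$ in $O(n)$ time.
\end{lemma}

\begin{proof}
Let the coloring be $(A,B,C)$. We may assume $a\ge c+3$. Indeed, if $a=c+2$, add an isolated
vertex to $A$, obtain type $(c+1,c+1,c+1)$, delete that vertex and rename the classes.

We may also assume that there is no triangle. Given a triangle $T$, delete it. If each
vertex of $T$ had a neighbor outside $T$, these neighbors are not all of one color; make two
of different colors adjacent. The new graph has maximum degree at most 3 and a coloring of
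type $(a-1,c-1,c-1)$. Each of its colorings extends to $T$, adding one vertex to every
class, because a vertex of $T$ has at most one forbidden color and no color is forbidden at
all three.

By symmetry, let $g=|F\cap C|\le|F\cap B|$.

\smallskip
\emph{Case 1: $g\ge1$.} By (\ref{chains}) we can fix $g+3$ chains. Each of the at least $2g$
free vertices is nonadjacent to at least $g$ of them. Averaging over pairs, we find two
chains such that at least
\[
2g\binom{g}{2}\Big/\binom{g+3}{2}=g-2+\frac{g(g-1)(g-4)+12}{(g+2)(g+3)}>g-2
\]
free vertices are adjacent to neither. Put $g-1$ of these in $C$, put all other free
vertices in $B$, and swap both chains.

\smallskip
\emph{Case 2: $g=0$, and some $x\notin B$ has no neighbor in $B$.} Every vertex of $C$ has a
neighbor in $B$, so $x\in A$. Move $x$ to $B$ and swap an $(A\setminus\{x\},C)$-chain, which
exists by (\ref{chains}).

\smallskip
\emph{Case 3: every vertex outside $B$ has a neighbor in $B$.} Call such a vertex
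\emph{solo} if it has exactly one. At most $3c$ edges leave $B$, so there are at least
$2(a+c)-3c>c$ solo vertices. Hence some $w\in B$ has two solo neighbors $x,y$. For this $w$,
choose them so that $j=|\{x,y\}\cap C|$ is as large as possible. As there is no triangle, we
can uncolor $w$ and move $x,y$ to $B$, which now has $c+1$ vertices.

The other two classes $A',C'$ have sizes $a-2+j$ and $c-j$. By (\ref{chains}) there are at
least $2j+1$ $(A',C')$-chains, and at most one of them contains the third neighbor $z$ of
$w$. If $z\in A'$ or $z$ does not exist, swap $j$ chains not containing $z$ and add $w$ to
$C'$. If $z\in C'$, swap $j+1$ chains not containing $z$ and add $w$ to $A'$. There are
enough chains unless $j=0$ and $z\in C'$ lies in a chain. But then $z$ has two neighbors in
$A'$, so it is solo, contrary to the choice of $x,y$.

\smallskip
Each case ends with type $(a-2,c+1,c+1)$. Since degrees are bounded, a triangle is removed,
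and the list of triangles updated, in constant time. In Case 1, first choose a chain
adjacent to the fewest free vertices, and then another adjacent to the fewest of the
remaining free vertices. The proportions remaining after these choices are at least
$g/(g+3)$ and $(g-1)/(g+2)$, which gives the displayed bound. Everything else is a constant
number of graph searches.
\end{proof}

\begin{proof}[Proof of Theorem \ref{col}]
Start from Lemma \ref{start}. As long as $t<t^*$ we have $n-2t\ge t+2$, so Lemma \ref{step}
leads from $t$ to $t+1$.
\end{proof}

We return to scheduling. It is NP-complete to decide, given a connected cubic graph $H$ and
an integer $k$, whether $\alpha(H)\ge k$ \cite{mohar}. Our reduction combines double
subdivision of an edge \cite{poljak} with padding by prisms, as in \cite{tight}.

\begin{theorem}
For any fixed speeds $s_1>s_2=s_3$, scheduling of tricubic graphs is NP-hard.
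\end{theorem}

\begin{proof}
Let $H$ have $m$ vertices. By Brooks' theorem we may assume $m/3<k\le m$. Put
$j=\lceil m/(s-1)\rceil$. A \emph{link} consists of two disjoint triangles joined by two
disjoint edges; its two vertices of degree 2 are its \emph{ends}. Its independence number is
2, attained by a set avoiding the ends.

Subdivide an edge twice, which increases the independence number by exactly 1. Then connect
the two new vertices through a row of $j$ links, joined end to end by edges. The graph
remains connected and cubic, gains $6j+2$ vertices, and its independence number grows by
exactly $2j+1$. Perform this operation $\ell\in\{1,2\}$ times, so that $k'=k+\ell(2j+1)$ is
even. The resulting graph $G$ has $n=m+\ell(6j+2)$ vertices and contains a triangle, so it
is tricubic. Moreover, $\alpha(G)\ge k'$ if and only if $\alpha(H)\ge k$.

The integer $t=(n-k')/2$ is at least $2j$, and
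\[
0<k'-t=(3k-m+\ell)/2\le 2m\le(s-1)t .
\]
Thus $t\le t^*$ and $k'/s\le t$. If $\alpha(G)\ge k'$, Theorem \ref{col} gives a coloring of
type $(k',t,t)$, which is a schedule of length $t$. Conversely, a schedule of length at most
$t$ puts at least $n-2t=k'$ independent jobs on $M_1$.
\end{proof}

Like the algorithm of \cite{source}, ours begins with the procedure \texttt{Greedy}. It
repeatedly selects a vertex of minimum degree, breaking ties at random, and deletes it
together with its neighbors. The selected vertices form an independent set.

\begin{algorithm}[ht]
\caption{Scheduling of tricubic graphs}
\textbf{Input:} A tricubic graph $G$ and speeds $s_1>s_2=s_3$.\\
\textbf{Output:} A schedule.
\begin{enumerate}
\item Find an independent set $I$ by \texttt{Greedy}.
\item Construct the colorings of Theorem \ref{col}.
\item Return the one that gives the shortest schedule, with $n-2t$ jobs on $M_1$ and $t$
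jobs on each of $M_2,M_3$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
For every tricubic graph and all speeds $s_1>s_2=s_3$, Algorithm 2 runs in $O(n^2)$ time and
returns a schedule of length less than $\frac43C^*_{\max}$, however the ties are broken.
\end{theorem}

\begin{proof}
Step 1 takes $O(n^2)$ time even when implemented naively, and so do the other steps by
Theorem \ref{col}. We have $t^*\le(n+1)/3$, $n-2t^*\le(n+2)/3$ and $s>1$. So the length $L$
of the returned schedule satisfies
\begin{equation}\label{upper}
C^*_{\max}\le L<(n+2)/3 .
\end{equation}
By (\ref{alpha}), every schedule leaves at least $n/2+1$ jobs to $M_2$ and $M_3$. Hence
$C^*_{\max}\ge(n+2)/4$.
\end{proof}

The last theorem covers, in particular, the range $3s_1/4\le s_2$ of \cite{source}.

\begin{theorem}\label{as}
Let $G$ be a uniformly random tricubic graph on $n$ labeled vertices. With probability
tending to $1$ as the even number $n$ grows, Algorithm 2 returns an optimal schedule for all
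speeds with $2s_1/3\le s_2=s_3<s_1$.
\end{theorem}

\begin{proof}
Frieze and Suen \cite{fs} proved that for every $\varepsilon>0$, with probability tending to
1, \texttt{Greedy} finds at least $(6\ln\frac32-2-\varepsilon)n$ independent vertices in a
random cubic graph. Such a graph is connected and not bipartite with probability tending to
1 \cite{wormald}, so the same holds for $G$. As $6\ln\frac32-2>0.432>3/7$, we may assume
$|I|\ge3n/7+2$.

Put $t=\lfloor C^*_{\max}\rfloor$. An optimal schedule has at most $t$ jobs on each slow
machine, hence at least $n-2t$ on $M_1$. So any coloring of type $(n-2t,t,t)$ is optimal. By
(\ref{upper}), $t\le t^*$. Since $s\le3/2$, we have $C^*_{\max}\ge n/(s+2)\ge2n/7$, and so
$t>2n/7-1\ge(n-|I|)/2$. Therefore Step 2 constructs a coloring of this type.
\end{proof}

\section{Final remarks}\label{sec4}

How much of a tricubic graph matters for its optimal schedule? If $s_1>s_2=s_3$, only its
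order and its independence number. Indeed, the integer $t$ in the proof of Theorem \ref{as}
always satisfies $n-2t\le\alpha(G)$ and $t\le t^*$. Applying Theorem \ref{col} to a maximum
independent set, we obtain
\[
C^*_{\max}=\min\left\{\max\left\{\frac{n-2t}{s_1},\frac{t}{s_2}\right\}:\
t\in\mathbb Z,\ \frac{n-\alpha(G)}{2}\le t\le\frac{n+1}{3}\right\}.
\]
No assumption such as $\alpha(G)\ge0.4n$, which is made in \cite{fkr}, is needed here.

For $t=t^*$ the class sizes differ by at most one. So Lemma \ref{bip} and Theorem \ref{col}
also reprove the theorem of \cite{clw} that every connected cubic graph other than $K_4$ and
$K_{3,3}$ is equitably 3-colorable.

Our theorems, like those of \cite{source}, concern connected graphs. We have not treated the
extensions to disconnected graphs and to arbitrary job lengths outlined at the end of that
paper.

\end{document}
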